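# The Bias of Gradient Descent for SGD without Variance Assumption: A Moving-Anchor Lyapunov Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

For convex $L$-smooth losses and a step-size $\gamma<1/L$, the best known bound on Stochastic Gradient Descent (SGD) without variance assumption has a bias term of order $1/(2\gamma T)$. This is twice the worst case of Gradient Descent (GD). We extend that bound to tail averages, with an exact bias term and a closed-form variance term, and obtain a smaller bias for every $\gamma L\in(0,1)$. We then show that SGD attains the GD rate $1/(4\gamma T)$ when $\gamma L\ln T$ is below an absolute constant. For a fixed small step-size, it attains this rate up to a factor $1+e^{-\Omega(1/(\gamma L))}$. Both orders are optimal for independent unbiased sampling.

**Keywords.** Stochastic Gradient Descent, Convex Optimization, Tail Averaging, Lyapunov Analysis.

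## 1 Introduction

Let $f_1,\dots,f_n\colon\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, and suppose that the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i,\tag{Finite-Sum}$$

has a solution $x_*$. Starting from a deterministic point $x_0$, SGD draws independent uniform indices $i_t$ and sets

$$x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t).\tag{SGD}$$

We write $D=\|x_0-x_*\|$ and $h=\gamma L$.

**Complexity of SGD.** Since Bach and Moulines (2011), it has been known that SGD can be analyzed without a uniform bound on the noise, using only $\sigma_*^2=\mathbb E\|\nabla f_i(x_*)\|^2$. The resulting guarantees read $\mathrm{Bias}\cdot D^2+\mathrm{Variance}\cdot\sigma_*^2$. For $h\in(0,1)$, the smallest bias we know of is due to Cortild (2025, Theorem 2.3) and Cortild et al. (2026, Theorem 4.1). They prove that the uniform average $\bar x$ of $x_0,\dots,x_T$ satisfies

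$$\mathbb E[f(\bar x)-\min f]\le\frac{LD^2}{2+2\gamma LT}+\frac{\gamma\sigma_*^2}{2(1-\gamma L)}.\tag{1}$$

The exact worst case of GD (Drori and Teboulle, 2014) is asymptotically half as large:

$$f(x_T)-\min f\le\frac{LD^2}{2+4\gamma LT}.\tag{2}$$

Cortild (2025, Section 9.1) asks whether a richer Lyapunov energy can improve (1), and whether the bias of SGD can match the best bound for GD.

**Our contribution.** We keep the iteration, add no assumption, and return the average of $x_S,\dots,x_T$.

1. Under an explicit condition, the bias is exactly $L/(2+2\gamma L(S+T))$ (Theorem 2.2). The case $S=0$ is (1), and the case $S=T$ has the bias of (2). For every $h\in(0,1)$, this lowers the leading constant of the bias in (1), with a variance term bounded in $T$.
2. The bias $1/(4\gamma T)$ is attained when $h\ln T\lesssim1$. For fixed small $h$ and every $T$, it is attained up to a factor $1+e^{-\Omega(1/h)}$ (Theorem 2.4 and Corollary 2.5).
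3. Our proofs only need independent unbiased samples. In that class, the threshold $1/\ln T$ and the exponent $1/h$ are optimal up to constants, for every averaging rule (Theorem 3.2).

**The strategy.** The energy behind (1) measures the distance to $x_*$. During the first $S$ steps we use instead

$$E_t=\phi_t+a_t\|x_t-z_t\|^2+e_t\,p_t^2.\tag{Lyapunov}$$

The random triple $(z_t,\phi_t,p_t)$ is a moving substitute for the minimizer, the minimal value and $\sigma_*$. Moving reference points come from Zamani and Glineur (2025), and were used for SGD by Liu and Zhou (2024). Our recursion for $z_t$ is of the type used by Grimmer and Shen (2026). The new component is $p_t$, which tracks the noise level and whose coefficient is governed by a Riccati equation.

This energy reaches the last iterate when $h\lesssim1/\ln^2T$. To reach $1/\ln T$, we prove a rigidity property. If SGD is as slow as the worst case of GD, then its later iterates lie close to a straight line in $L^2$, and along this line the noise level stays close to $\sigma_*$.

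Section 2 states the upper bounds, Section 3 discusses their sharpness, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Convex Setting

The following assumption covers (Finite-Sum) with uniform sampling. It also allows the sampling law to change with time.

**Assumption 2.1 (Convexity, smoothness and unbiased sampling).** *Each $f_i$, $i\in\mathcal I$, is convex and $L$-smooth. The indices $i_0,i_1,\dots$ are independent, with $\mathbb E f_{i_t}(x)=f(x)$ and $\mathbb E\nabla f_{i_t}(x)=\nabla f(x)$ for all $t$ and $x$. The function $f$ has a minimizer $x_*$, and $\sigma_*^2:=\sup_t\mathbb E\|\nabla f_{i_t}(x_*)\|^2$ is finite.*

For integers $0\le S\le T$, set

$$k=T-S+1,\qquad \bar x_{S:T}=\frac1k\sum_{t=S}^Tx_t,\qquad \Delta_{S:T}=\frac1k\sum_{t=S}^T\mathbb E[f(x_t)-\min f].$$

Such tail averages are classical (Rakhlin et al., 2012; Shamir and Zhang, 2013). By Jensen's inequality, every bound on $\Delta_{S:T}$ also bounds $\mathbb E[f(\bar x_{S:T})-\min f]$.

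**Theorem 2.2 (Convex case, exact bias).** *Let Assumption 2.1 hold, let $h=\gamma L\in(0,1)$ and $0\le S\le T$. Define*

$$\omega=\sqrt{\frac h{2-h}},\qquad\Lambda=\sum_{j=0}^{S-1}\frac1{k+2j}.$$

*If $\omega\Lambda<\arcsin(1-h)$, then $\chi:=h+\sqrt{h(2-h)}\tan(\omega\Lambda)$ is smaller than $1$, and*

$$\Delta_{S:T}\le\frac{LD^2}{2+2\gamma L(S+T)}+\frac{\chi}{1-\chi}\cdot\frac{\sigma_*^2}{2L}.$$

For $S=0$ we have $\Lambda=0$ and $\chi=h$, which gives (1). For $S=T$ we have $\Lambda\sim\frac12\ln T$. Hence the last iterate has exactly the bias of (2) for $h\le(2\pi^2-o(1))/\ln^2T$. For large $T$, this includes the usual choice $\gamma\propto1/\sqrt T$.

Now fix $h$ and let $T\to\infty$ with $k/T\to\vartheta\in(0,1]$. Then $\Lambda\to\Lambda_\infty=\frac12\ln\frac{2-\vartheta}{\vartheta}$, and $4\gamma T\cdot\mathrm{Bias}\to1+e^{-2\Lambda_\infty}$. Every $\Lambda_\infty<\arcsin(1-h)/\omega$ is allowed and keeps the variance term bounded. The following limits of $4\gamma T\cdot\mathrm{Bias}$ are therefore achieved. The value for GD is $1$.

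| $\gamma L$ | 0.9 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|
| Bound (1) | 2 | 2 | 2 | 2 |
| Theorem 2.2 | 1.802 | 1.164 | 1.012 | 1.0001 |

The variance coefficient increases with $S$. Under interpolation, that is when $\sigma_*=0$, the gain comes at no cost.

**Remark 2.3 (Mini-batching).** Suppose that each step averages $M$ independent samples. Then Theorem 2.2 holds with $h/M$ in place of $h$ in $\omega$, in $\chi$ and in the condition. Indeed, the only change in Appendix A is that the conditional variance of a step is divided by $M$. For $M\ge2$, the result extends to $\gamma L=1$ by continuity.

The next result allows much shorter tails when $h$ is small.

**Theorem 2.4 (Convex case, logarithmic range).** *There is an absolute constant $c>0$ with the following property. Let Assumption 2.1 hold, let $1\le S\le T$, and set $\ell=1+\ln(1+T/k)$. If $\gamma L\,\ell\le c$, then*

$$\Delta_{S:T}\le\frac{D^2}{4\gamma S}+4\gamma\ell\,\sigma_*^2.$$

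**Corollary 2.5 (Matching Gradient Descent).** *Let Assumption 2.1 hold and let $T\ge1$.*

1. *If $\gamma L(1+\ln(1+T))\le c$, then*
$$\mathbb E[f(x_T)-\min f]\le\frac{D^2}{4\gamma T}+4\gamma\big(1+\ln(1+T)\big)\sigma_*^2.$$
2. *If $\gamma L\le c/4$, $\vartheta\in[e^{-c/(2\gamma L)},\frac12]$ and $k=\lceil\vartheta T\rceil$, then*
$$\Delta_{S:T}\le\frac{(1+2\vartheta)D^2}{4\gamma T}+4\gamma\Big(2+\ln\frac1\vartheta\Big)\sigma_*^2.$$

*Proof.* The first item is the case $S=T$. In the second, $\ell\le2+\ln(1/\vartheta)\le c/h$ and $S\ge(1-\vartheta)T\ge T/(1+2\vartheta)$. □

**Comparison to Cortild et al. (2026).** They show that the bias in (1) is optimal for the uniform average. A different output is therefore necessary for any improvement of the bias.

**Comparison to Attia et al. (2025) and Schliserman and Koren (2026).** Last-iterate bounds without variance assumption were obtained by Attia et al. (2025) and Garrigos et al. (2025). Under interpolation, the former have the bias $3/(\gamma(2-h)T^{1-h/2})$, at least six times that of Corollary 2.5(1). We borrow from them the idea of applying cocoercivity between pairs of iterates. Schliserman and Koren (2026) obtain the bias $1056\ln^3(eT)/(\gamma(2-h)^3T)$. These two bounds cover all $h<2$, which ours do not, but neither improves the bias in (1).

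**Comparison to Grimmer and Shen (2026).** They determine the exact worst case of the last iterate, which has the bias of (2), when the variance is uniformly bounded by some $\sigma^2$. Condat and Richtárik (2026) treat composite problems under a similar hypothesis. In our setting $\sigma$ may be infinite even when $\sigma_*=0$. Theorem 3.2 shows that $\sigma$ cannot simply be replaced by $\sigma_*$ in their result.

## 3 Sharpness

The first statement uses the Huber example of Drori and Teboulle (2014), which Luner and Grimmer (2024) and Cortild et al. (2026) applied to averages.

**Proposition 3.1 (Sharpness of the bias).** *Let $h\in(0,1]$ and $0\le S\le T$. There is a problem with $n=1$, hence $\sigma_*=0$, for which*

$$f(\bar x_{S:T})-\min f=\frac{LD^2}{2+2h(S+T)}.$$

*When $S=T$, no convex combination of $x_0,\dots,x_T$ has a smaller gap.*

*Proof.* Let $a=D/(1+h(S+T))$. On $\mathbb R$, let $f(x)=Lx^2/2$ for $|x|\le a$, and $f(x)=La|x|-La^2/2$ otherwise. From $x_0=D$ we get $x_t=D-hta\ge a$ for $t\le T$. Evaluating $f$ at $D-ha(S+T)/2$ gives the formula. The last claim holds because $f$ is increasing on $[x_T,x_0]$. □

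So the bias in Theorem 2.2 is exact for (Finite-Sum), and no averaging rule beats (2). The next theorem shows that the remaining exponentially small loss is real under Assumption 2.1.

**Theorem 3.2 (Sharpness of the range).** *There is an absolute constant $C$ such that, for all $h=\gamma L\in(0,1]$ and $T\ge e^{C/h}$, some problem satisfying Assumption 2.1 with $\sigma_*=0$ and $D>0$ has the following property. For every realization of the samples and every $x$ in the convex hull of $x_0,\dots,x_T$,*

$$f(x)-\min f\ge\big(1+e^{-C/h}\big)\frac{D^2}{4\gamma T}.$$

Together with Corollary 2.5, this gives two conclusions under Assumption 2.1:

- The bias $1/(4\gamma T)$ is attainable by averaging up to a threshold $\gamma L\asymp1/\ln T$, and not beyond.
- For small fixed $\gamma L$ and large $T$, the optimal bias is
$$\frac{1+e^{-\Theta(1/(\gamma L))}}{4\gamma T}.$$

The samples in Theorem 3.2 are independent and unbiased, but not identically distributed. We do not prove this lower bound for identically distributed samples.

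## 4 Conclusion and Perspectives

With a moving anchor, the bias in (1) can be lowered for every short step-size. For small step-sizes, it can be brought to that of GD up to an exponentially small factor. Our results concern a given step-size, and we do not claim a better complexity once $\gamma$ is tuned to $\sigma_*$ and $D$. We have not optimized the constants $c$ and $C$, and we leave single-sample SGD with $\gamma L\in[1,2)$ aside.

## A Proof of the Exact Bias

In all appendices we translate and rescale so that $L=1$, $x_*=0$ and $\min f=0$. The step-size is then $h$. We write $g_t=\nabla f(x_t)$ and $G_t=\nabla f_{i_t}(x_t)$. We let $\mathbb E_t$ denote the expectation conditional on $i_0,\dots,i_{t-1}$.

### A.1 Anchors

Define

$$\mathcal B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$

and the nonnegative functions $v$ and $m$ by

$$v(x)^2=\sup_t\mathbb E\|\nabla f_{i_t}(x)-\nabla f(x)\|^2,\qquad m(x)^2=\|\nabla f(x)\|^2+v(x)^2.$$

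Then $v(0)=m(0)=\sigma_*$, and

$$\mathbb E_t\|G_t-g_t\|^2\le v(x_t)^2,\qquad\mathbb E_t\|G_t\|^2\le m(x_t)^2.$$

Since $m(x)\le\sigma_*+\|x\|$, the iterates are square integrable and all expectations below are finite.

**Lemma A.1 (Cocoercivity of the noise level).** *For all $x,y$,*

$$2\mathcal B(y,x)\ge\|\nabla f(x)-\nabla f(y)\|^2+(v(x)-v(y))^2\ge(m(x)-m(y))^2.$$

*Proof.* A convex $1$-smooth function satisfies

$$f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\ge\tfrac12\|\nabla f_i(x)-\nabla f_i(y)\|^2$$

(Nesterov, 2018, Theorem 2.1.5). Let $\xi_t=\nabla f_{i_t}-\nabla f$. Taking expectations gives, for each $t$,

$$2\mathcal B(y,x)\ge\|\nabla f(x)-\nabla f(y)\|^2+\|\xi_t(x)-\xi_t(y)\|_{L^2}^2.$$

Since $|v(x)-v(y)|\le\sup_t\|\xi_t(x)-\xi_t(y)\|_{L^2}$, the first inequality follows. The second is the reverse triangle inequality in $\mathbb R^d\times\mathbb R$. □

We call $(z,\phi,p)\in\mathbb R^d\times\mathbb R\times\mathbb R$ an *anchor* if, for all $x$,

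$$f(x)\le\phi+\langle\nabla f(x),x-z\rangle-\tfrac12\|\nabla f(x)\|^2-\tfrac12(v(x)-p)^2.\tag{3}$$

We will use the following identity, where $\theta\in[0,1]$ and $\bar\theta=1-\theta$:

$$\bar\theta(w-p)^2+\theta(w-v)^2=(w-\bar\theta p-\theta v)^2+\theta\bar\theta(v-p)^2.\tag{4}$$

**Lemma A.2 (Updating an anchor).** *The triple $(0,0,\sigma_*)$ is an anchor. If $(z,\phi,p)$ is an anchor, $y\in\mathbb R^d$ and $\theta\in[0,1]$, then so is*

$$z'=\bar\theta z+\theta(y-\nabla f(y)),\qquad p'=\bar\theta p+\theta v(y),$$

$$\phi'=\bar\theta\phi+\theta\big(f(y)-\tfrac12\|\nabla f(y)\|^2\big)-\tfrac12\theta\bar\theta(v(y)-p)^2.$$

*Proof.* Expanding the first square in Lemma A.1 shows that

$$\big(y-\nabla f(y),\ f(y)-\tfrac12\|\nabla f(y)\|^2,\ v(y)\big)$$

is an anchor. The choice $y=0$ gives the first claim. For the second, take the convex combination of the two inequalities (3), and apply (4) with $w=v(x)$. □

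### A.2 A Riccati Inequality

For $\chi\in[0,1)$, let $e(\chi)=\chi/(1-\chi)$. Then

$$e(\chi)p^2=\max_{w\in\mathbb R}\ \big[\chi w^2-(w-p)^2\big].\tag{5}$$

**Lemma A.3 (Propagation of the variance coefficient).** *Let $h\in(0,1)$, $n\ge1$ and $\theta=1/(n+1)$. Let $\chi,\chi'\in[0,1)$ satisfy*

$$\chi\ge\chi'+\frac1n\Big(h+\frac{(\chi'-h)^2}{2-h}\Big).$$

*Then, for all real $p$ and $v$,*

$$Q:=\frac hnv^2+e(\chi')(\bar\theta p+\theta v)^2-\theta(1+\bar\theta)(v-p)^2\le e(\chi)p^2.$$

*Proof.* Let $w$ attain the maximum in (5) for $\chi'$ and $\bar\theta p+\theta v$. By (4),

$$Q=\frac hnv^2+\chi'w^2-\bar\theta(w-p)^2-\theta(v-p)^2-\theta(w-v)^2.$$

Set $q=\bar\theta w+\theta v$ and $\delta=\theta(w-v)$, so that $w=q+\delta$ and $v=q-n\delta$. By (4) again,

$$\bar\theta(w-p)^2+\theta(v-p)^2=(q-p)^2+\theta\bar\theta(w-v)^2.$$

Since $\theta(1+\bar\theta)=(2n+1)\theta^2$, we obtain

$$Q=\Big(\chi'+\frac hn\Big)q^2+2(\chi'-h)q\delta-\big((2-h)n+1-\chi'\big)\delta^2-(q-p)^2.$$

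Drop the term $-(1-\chi')\delta^2$ and maximize over $\delta$. This gives $Q\le\chi q^2-(q-p)^2$, and (5) concludes. □

### A.3 Proof of Theorem 2.2

**Parameters.** Let $X(\lambda)=h+\sqrt{h(2-h)}\tan(\omega\lambda)$. We have $\tan(\arcsin(1-h))=(1-h)/\sqrt{h(2-h)}$, so the hypothesis gives $h\le X<1$ on $[0,\Lambda]$. On this interval $X$ is convex and solves

$$X'=h+\frac{(X-h)^2}{2-h}.$$

For $0\le t\le S$, set

$$n_t=k+2(S-t),\qquad B_t=1+h(n_t-1),\qquad\chi_t=X\Big(\sum_{s=t+1}^S\frac1{n_s}\Big).$$

Thus $B_0=1+h(S+T)$, $\chi_0=\chi$ and $\chi_S=h$. By convexity of $X$, the pair $(\chi_t,\chi_{t+1})$ satisfies the hypothesis of Lemma A.3 with $n=n_{t+1}$.

Start from $(z_0,\phi_0,p_0)=(0,0,\sigma_*)$. For $t<S$, update the anchor by Lemma A.2 with $y=x_t$ and $\theta=1/(n_{t+1}+1)$. Define

$$E_t=\phi_t+\frac{\|x_t-z_t\|^2}{2B_t}+\frac{e(\chi_t)}2p_t^2\qquad(0\le t\le S),$$

$$E_t=\frac1k\sum_{s=S}^{t-1}f(x_s)+\frac{T+1-t}k\Big(\phi_S+\frac{\|x_t-z_S\|^2}{2(1+h(T-t))}+\frac{e(h)}2p_S^2\Big)\qquad(S\le t\le T+1).$$

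The two formulas agree at $t=S$. Moreover, $E_0$ is the claimed bound and $\mathbb E[E_{T+1}]=\Delta_{S:T}$. It remains to prove that $\mathbb E_t[E_{t+1}]\le E_t$.

**Decrease for $t<S$.** Write $u=x_t-z_t$, $g=g_t$, $v=v(x_t)$, $p=p_t$, $n=n_{t+1}$, $B=B_t$ and $B'=B_{t+1}$. We have

$$x_{t+1}-z_{t+1}=\bar\theta u-(h-\theta)g-h(G_t-g).$$

Bounding the term $f(x_t)$ in $\phi_{t+1}$ by (3) gives

$$\begin{aligned}\mathbb E_t[E_{t+1}]\le\phi_t&+\Big[\theta\langle g,u\rangle-\theta\|g\|^2+\frac{\|\bar\theta u-(h-\theta)g\|^2}{2B'}\Big]\\&+\frac12\Big[\frac{h^2}{B'}v^2+e(\chi_{t+1})(\bar\theta p+\theta v)^2-\theta(1+\bar\theta)(v-p)^2\Big].\end{aligned}$$

Since $B'=B-2h$ and $\theta B=\theta+h$, expanding the squares shows that the first bracket equals

$$\frac{\|u\|^2}{2B}-\frac{\theta(2-h-\theta)}{2BB'}\|u-Bg\|^2\le\frac{\|u\|^2}{2B}.$$

This is identity (2.8) of Grimmer and Shen (2026). Since $B'\ge hn$, Lemma A.3 bounds the second bracket by $e(\chi_t)p^2$. Hence $\mathbb E_t[E_{t+1}]\le E_t$.

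**Decrease for $S\le t\le T$.** This is the argument behind (1), with the anchor in place of the minimizer. Write $j=T-t$, $B=1+hj$, $B'=B-h$ and $u=x_t-z_S$, with $g$ and $v$ as before. By (3),

$$\begin{aligned}k\big(\mathbb E_t[E_{t+1}]-E_t\big)\le{}&\Big[\langle g,u\rangle-\frac{\|g\|^2}2+\frac{j\|u-hg\|^2}{2B'}-\frac{(j+1)\|u\|^2}{2B}\Big]\\&+\frac12\Big[\frac{jh^2}{B'}v^2-(v-p_S)^2-e(h)p_S^2\Big].\end{aligned}$$

The first bracket equals $-\frac{1-h}{2BB'}\|u-Bg\|^2$. The second is nonpositive by (5), because $jh\le B'$. □

## B Proof of the Logarithmic Range

For $k-1\le b\le T$, let $I_b=\{b-k+1,\dots,b\}$, with midpoint $c_b=b-(k-1)/2$. For a sequence $(A_t)$, we write $A[b]$ for its average over $I_b$. Set

$$F_t=\mathbb Ef(x_t),\qquad\beta_t=\mathbb E\mathcal B(0,x_t),\qquad m_t^2=\mathbb E\,m(x_t)^2,\qquad N_t=\mathbb E(m(x_t)-\sigma_*)^2,$$

$$\Gamma_b=h\sum_{t=0}^b\frac{m_t^2}{b-t+k},\qquad\Gamma=\Gamma_T.$$

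In particular $\Delta_{S:T}=F[T]$. Lemma A.1 gives $N_t\le2\min\{F_t,\beta_t\}$.

### B.1 Bounds from an Arbitrary Starting Time

The next lemma is a tail-average version of the argument of Zamani and Glineur (2025).

**Lemma B.1 (Restarted bound).** *Let $0\le s\le b-k+1$ and $n=2(c_b-s)+1$. Let $z$ be a square-integrable function of $i_0,\dots,i_{s-1}$. Then*

$$F[b]+\frac1n\sum_{t=s}^b\mathbb E\mathcal B(z,x_t)\le\mathbb Ef(z)+\frac{\mathbb E\|x_s-z\|^2}{2hn}+\Gamma_b.$$

*Proof.* Let $a=b-k+1$ and $n_t=k+2(a-t)$, so that $n_s=n$. Start from $(z_s,\phi_s,\pi_s)=(z,f(z),1)$. For $s\le t<a$, let $\theta_t=1/(n_{t+1}+1)$ and

$$(z_{t+1},\phi_{t+1},\pi_{t+1})=(1-\theta_t)(z_t,\phi_t,\pi_t)+\theta_t(x_t,f(x_t),0).$$

By induction and convexity, for all $x$,

$$f(x)+\pi_t\mathcal B(z,x)\le\phi_t+\langle\nabla f(x),x-z_t\rangle.\tag{6}$$

Let $V_t=\mathbb E\big[\phi_t+\|x_t-z_t\|^2/(2hn_t)\big]$. We have

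$$x_{t+1}-z_{t+1}=(1-\theta_t)(x_t-z_t)-hG_t,\qquad\frac{1-\theta_t}{n_{t+1}}=\theta_t,\qquad\frac{(1-\theta_t)^2}{n_{t+1}}\le\frac1{n_t}.$$

Expanding the square and using (6) at $x_t$ gives

$$V_{t+1}+\theta_t\pi_t\,\mathbb E\mathcal B(z,x_t)\le V_t+\frac{hm_t^2}{2n_{t+1}}\qquad(s\le t<a).$$

For $t\in I_b$, expand $\|x_{t+1}-z_a\|^2$, use (6) with index $a$, and telescope:

$$F[b]+\frac{\pi_a}k\sum_{t=a}^b\mathbb E\mathcal B(z,x_t)\le V_a+\frac h{2k}\sum_{t=a}^bm_t^2.$$

Now add these inequalities. Since $\pi_{t+1}/n_{t+1}=\theta_t\pi_t\ge\pi_t/n_t$, each coefficient of $\mathbb E\mathcal B(z,x_t)$ is at least $1/n$. Finally, $2n_{t+1}\ge b-t+k$ for $t<a$, and $2k\ge b-t+k$ for $t\ge a$. □

### B.2 Rigidity of Slow Trajectories

**Proposition B.2 (Slow trajectories have a stable noise level).** *There is an absolute constant $C_1$ with the following property. If $\|x_0\|\le1$, $4k\le S$ and $F[T]\ge1/(4hS)$, then*

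$$\sum_{t=0}^TN_t\le6S\,\Gamma\qquad\text{and}\qquad N[b]\le C_1(\Gamma+\Gamma_b)\quad\text{for }\tfrac34S\le b\le T.$$

*Proof.* Put $H=hS$, $\Phi_t=HF_t$ and $\varepsilon=H\Gamma$, so that $\Phi[T]\ge\frac14$. We have

$$\frac k{4S}+h\sum_{t=0}^T\beta_t\le3\varepsilon,\qquad h^2\sum_{t=0}^Tm_t^2\le2\varepsilon.\tag{7}$$

The first inequality is Lemma B.1 with $s=0$, $z=0$ and $b=T$, where $n=2S+k\le3S$. The second follows from $T+k\le2S$. Since $N_t\le2\beta_t$, the first claim follows.

Let $\varepsilon_0>0$ be a small absolute constant. If $\varepsilon\ge\varepsilon_0$, then Lemma B.1 with $s=0$ and $z=0$, where $n\ge S$, gives

$$N[b]\le2F[b]\le\frac1H+2\Gamma_b\le\frac\Gamma{\varepsilon_0}+2\Gamma_b.$$

We may thus assume that $\varepsilon<\varepsilon_0$. All constants in $O(\cdot)$ below are absolute. By (7), $1/S\le k/S=O(\varepsilon)$.

In the rest of this proof, norms and inner products of random vectors are those of $L^2$. Let $r_t=\|x_t\|$.

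*Step 1: three inequalities.* By convexity, $\langle g_t,x_t\rangle\ge F_t$, so

$$r_{t+1}^2\le r_t^2-\frac{2\Phi_t}S+h^2m_t^2.\tag{8}$$

In particular, $r_t^2\le1+2\varepsilon$. Next, for all $j$ and $t$,

$$\mathbb E\mathcal B(x_t,x_j)=F_t-\langle g_j,x_t\rangle+\beta_j.\tag{9}$$

This quantity is nonnegative, so $\langle g_j,x_s\rangle\le F_s+\beta_j$. Summing over $s\le j<t$ and using (7) gives

$$\langle x_s,x_t\rangle\ge r_s^2-\frac{t-s}S\Phi_s-3\varepsilon\qquad(s\le t\le T).\tag{10}$$

Finally, let $\delta_{s,b}=(c_b-s+\frac12)/S$. For $s\le b-k+1$, Lemma B.1 with $z=\lambda x_s$ gives

$$\Phi[b]\le\lambda\Phi_s+\frac{(1-\lambda)^2r_s^2}{4\delta_{s,b}}+H\Gamma_b\qquad(0\le\lambda\le1).\tag{11}$$

Write $u_s=1-s/S$, so that $\delta_{s,T}=u_s+k/(2S)$. The choice $\lambda=0$, $b=T$ yields

$$r_s^2\ge(1-4\varepsilon)\delta_{s,T}\ge(1-4\varepsilon)u_s\qquad(s\le S).\tag{12}$$

*Step 2: $r_t\ge2/5$ for all $t\le T$.* Let $s_1=\lfloor S/4\rfloor$. By (7), (8) and (12),

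$$\frac2S\sum_{s<s_1}\Phi_s\le\frac{s_1}S+6\varepsilon.$$

Hence some $s<s_1$ has $\Phi_s\le\frac12+O(\varepsilon)$. For $t\ge s$, the Cauchy–Schwarz inequality, (10) and (12) give

$$r_t\ge r_s-\frac{u_s/2+O(\varepsilon)}{r_s}\ge\frac{\sqrt{u_s}}2-O(\varepsilon)\ge\frac{\sqrt3}4-O(\varepsilon)\ge\frac25.$$

For $t<s$, the claim follows from (12).

We can now define the slopes $\kappa_s=\Phi_s/r_s\ge0$ and the affine functions $\varrho_s(t)=r_s-\kappa_s(t-s)/S$. Note that $r_{t+1}-r_t\le(r_{t+1}^2-r_t^2)/(2r_t)$. Together with (7), (8) and (10), this gives, for $s\le t\le T$,

$$\varrho_s(t)-O(\varepsilon)\le\frac{\langle x_s,x_t\rangle}{r_s}\le r_t\le r_s-\frac1S\sum_{j=s}^{t-1}\kappa_j+O(\varepsilon).\tag{13}$$

Moreover, taking $1-\lambda=2\delta_{s,b}\kappa_s/r_s$ in (11) shows that

$$2\delta_{s,b}\kappa_s\le r_s\quad\Longrightarrow\quad\Phi[b]\le\kappa_s\varrho_s(c_b)+H\Gamma_b.\tag{14}$$

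*Step 3: a starting time with an almost minimal slope.* Let

$$\kappa_*=\frac1{4r_S}\le\frac58,\qquad K(u)=\min\Big\{\kappa_*,\frac1{2\sqrt u}\Big\}.$$

The function $K$ is $1$-Lipschitz on $(0,\infty)$ and equals $\kappa_*$ for $u\le16/25$. We claim that

$$\kappa_s\ge K(u_s)-O(\varepsilon)\qquad(s<S).\tag{15}$$

There are two cases.

- If $2\delta_{s,T}\kappa_s>r_s$, then (12) gives $\kappa_s\ge\sqrt{1-4\varepsilon}\,K(\delta_{s,T})$, which implies (15).
- Otherwise, (14) and (13) give $\frac14-\varepsilon\le\kappa_s\varrho_s(S)\le\kappa_s(r_S+O(\varepsilon))$. Hence $\kappa_s\ge\kappa_*-O(\varepsilon)$.

The integral $\int_0^1K$ equals $1-1/(4\kappa_*)$ if $\kappa_*\ge\frac12$, and equals $\kappa_*$ otherwise. In both cases it is at least $1-1/(4\kappa_*)=1-r_S$. Applying (13) between $0$ and $S$, we get

$$\frac1S\sum_{s<S}\kappa_s\le1-r_S+O(\varepsilon)\le\frac1S\sum_{s<S}K(u_s)+O(\varepsilon).$$

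With (15), this shows that $\frac1S\sum_{s<S}|\kappa_s-K(u_s)|=O(\varepsilon)$. We can therefore fix an integer $s\in[0.4S,0.5S]$ with $\kappa_s\le\kappa_*+O(\varepsilon)$. By (15), $\kappa_j\ge\kappa_s-O(\varepsilon)$ for all $s\le j<S$.

*Step 4: the trajectory is almost straight.* Write $\varrho=\varrho_s$. Insert the last estimate in (13). For the at most $k=O(\varepsilon S)$ indices $j\ge S$, use $\kappa_j\ge0$. With $\alpha_t=\langle x_s,x_t\rangle/r_s$, we get

$$\alpha_t=\varrho(t)+O(\varepsilon),\qquad r_t=\varrho(t)+O(\varepsilon)\qquad(s\le t\le T).$$

The component of $x_t$ orthogonal to $x_s$ thus has squared norm $r_t^2-\alpha_t^2=O(\varepsilon)$.

The martingale sum $M_t=h\sum_{j=s}^{t-1}(G_j-g_j)$ is orthogonal to $x_s$, and $\|M_t\|^2\le2\varepsilon$ by (7). Hence $\langle M_t,x_t\rangle=O(\varepsilon)$. Since $h\sum_{j=s}^{t-1}g_j=x_s-x_t-M_t$,

$$h\sum_{j=s}^{t-1}\langle g_j,x_t\rangle=r_s\alpha_t-r_t^2+O(\varepsilon)=\frac{t-s}S\kappa_s\varrho(t)+O(\varepsilon).\tag{16}$$

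*Step 5: the noise level.* Compare $m(x_t)$ with $\sigma_*=m(0)$ through $m(x_j)$. Lemma A.1 and (9) give

$$N_t\le4\,\mathbb E\mathcal B(x_t,x_j)+4\beta_j=4\big(F_t-\langle g_j,x_t\rangle\big)+8\beta_j.$$

Let $b\ge\frac34S$ and $t\in I_b$, so that $t-s\ge S/10$. Average over $s\le j<t$ and use (7) and (16):

$$HN_t\le4\big(\Phi_t-\kappa_s\varrho(t)\big)+O(\varepsilon).\tag{17}$$

Since $u_s\in[0.5,0.6]$, we have $\frac54u_s\le0.97\sqrt{u_s}$. By (12), for small $\varepsilon_0$,

$$2\delta_{s,b}\kappa_s\le\tfrac54u_s+O(\varepsilon)\le r_s.$$

So (14) applies. Averaging (17) over $I_b$ gives $HN[b]\le4H\Gamma_b+O(\varepsilon)$. Dividing by $H$ proves the second claim. □

### B.3 Proof of Theorem 2.4

Suppose first that $4k>S$. Then $\Lambda<4$. For $c$ small enough, Theorem 2.2 applies with $\chi\le6h\le\frac14$ and gives the result.

Now let $4k\le S$. By rescaling, and by continuity if $D=0$, we may assume that $\|x_0\|=1$. If $F[T]<1/(4hS)$, there is nothing to prove. Otherwise Proposition B.2 applies. Lemma B.1 gives $F[T]\le1/(4hS)+\Gamma$, so it suffices to show that $\Gamma\le4h\ell\sigma_*^2$.

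Let $w_t=1/(T-t+k)$, so that $\sum_{t=0}^Tw_t\le\ell$. Since $m_t^2\le2\sigma_*^2+2N_t$,

$$\Gamma\le2h\ell\sigma_*^2+2h\sum_{t=0}^Tw_tN_t.\tag{18}$$

We bound the weights in three ranges:

- $w_t\le4/S$ for $t<\frac34S$;
- $w_t\le\frac1k\sum_{b=t}^{t+k-1}w_b$ for $\frac34S\le t<S$;
- $w_t\le1/k$ for $t\ge S$.

Proposition B.2 then gives

$$\sum_tw_tN_t\le24\Gamma+N[T]+\sum_{b\ge3S/4}w_bN[b]\le(24+2C_1+C_1\ell)\Gamma+C_1\sum_{b\ge3S/4}w_b\Gamma_b.$$

By partial fractions,

$$\sum_{b=t}^T\frac{w_b}{b-t+k}=\frac1{T-t+2k}\sum_{b=t}^T\Big(\frac1{T-b+k}+\frac1{b-t+k}\Big)\le2\ell w_t.$$

Therefore $\sum_bw_b\Gamma_b\le2\ell\Gamma$, and (18) becomes

$$\Gamma\le2h\ell\sigma_*^2+2(24+5C_1)\,h\ell\,\Gamma.$$

If $c\le1/(96+20C_1)$, the last term is at most $\Gamma/2$. Since $\Gamma$ is finite, the result follows. □

## C Proof of the Lower Bound

We prove Theorem 3.2. As in the bounded-variance example of Grimmer and Shen (2026), one coordinate carries a Huber function and each step injects noise in a fresh direction. The additional task here is to produce this noise with convex smooth losses that are all minimized at $x_*$.

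**The objective.** Let

$$w=\tfrac15e^{-5120/h},\qquad a=\frac1{2hT},\qquad\lambda_t=\frac1{2+2h(T-t)}.$$

With $C=5123$, we have $w\ge e^{-C/h}$, and $T\ge e^{C/h}$ implies $hTw\ge1$. In particular $a/w\le\frac12$.

The variable is $x=(y,\zeta^0,\dots,\zeta^{T-1})$, with $y\in\mathbb R$ and $\zeta^t\in\mathbb R^T$. Set

$$f(x)=\psi(y)+\sum_{t=0}^{T-1}\frac{\lambda_t}2\|\zeta^t\|^2,\qquad\psi(y)=\begin{cases}ay^2/(2w)&\text{if }|y|\le w,\\a|y|-aw/2&\text{otherwise.}\end{cases}$$

**The losses.** Let $q(s)=2s-s|s|$ on $[-1,1]$, and $q(s)=\operatorname{sign}(s)$ elsewhere. Define

$$\nu(y,\xi)=\frac{aw}4\,q\Big(\frac yw\Big)\sin\Big(\frac\xi{2\sqrt{aw}}\Big).$$

At time $t<T$, draw $j\in\{1,\dots,T\}$ and a sign uniformly, and use the loss

$$f_{t,j,\pm}(x)=f(x)+\frac18(\zeta^t_j)^2-\frac1{8T}\|\zeta^t\|^2\pm\nu(y,\zeta_j^t).$$

At later times, use $f$. The mean loss is $f$ at every time. All gradients vanish at $0$, so $\sigma_*=0$.

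These losses have Lipschitz gradients, so it suffices to bound their Hessians almost everywhere. We have $|q|\le1$ and $|q'|,|q''|\le2\cdot\mathbf 1_{[-1,1]}$. For a direction $(\dot y,\dot\xi)$, put $Y=\dot y/w$ and $Z=\dot\xi/(2\sqrt{aw})$. The second derivative of $\nu$ in this direction is bounded in absolute value by

$$\frac{aw}4\Big((2Y^2+4|YZ|)\mathbf 1_{|y|\le w}+Z^2\Big)\le\psi''(y)\dot y^2+\frac14\dot\xi^2.$$

Since $\psi''\le\frac12$ and $\frac1{4T}\le\lambda_t\le\frac12$, the Hessian of each loss lies between $0$ and the identity. Assumption 2.1 therefore holds with $L=1$.

**The trajectory.** Start from $x_0=(1,0,\dots,0)$, and let $G=\sqrt{aw}/8$. By induction, for $t\le T$ the first coordinate of $x_t$ is $1-hta\ge\frac12\ge w$, and the blocks $\zeta^s$ with $s\ge t$ are still zero.

The stochastic gradient at time $t<T$ is therefore $\nabla f(x_t)$ plus $\pm G$ in the coordinate $\zeta_j^t$. At each time $s$ with $t<s\le T$, this coordinate equals $\mp hG(1-h\lambda_t)^{s-t-1}$. It keeps its sign, and its modulus is at least $hG/2$ by Bernoulli's inequality.

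**The gap.** Let $x=\sum_s\mu_sx_s$ be a convex combination, and let $R=\sum_s\mu_s(T-s)$. The first coordinate of $x$ is $y=\frac12+haR$, so

$$\psi(y)=\frac a2\Big(1+\frac RT-w\Big).$$

If $R\ge2wT$, then $f(x)\ge\frac a2(1+w)$.

Otherwise, consider any $t$ with $T-t\ge4wT$. Markov's inequality gives $\sum_{s>t}\mu_s\ge\frac12$, so the block $\zeta^t$ of $x$ has norm at least $hG/4$. Also $h(T-t)\ge4$, so $\lambda_t\ge2/(5h(T-t))$. Using $\lceil4wT\rceil\le5wT$, we obtain

$$\sum_t\frac{\lambda_t}2\|\zeta^t\|^2\ge\frac{h\,aw}{5120}\sum_{i=\lceil4wT\rceil}^T\frac1i\ge\frac{h\,aw}{5120}\ln\frac1{5w}=aw.$$

Hence $f(x)\ge\frac a2(1-w)+aw$. In both cases $f(x)\ge(1+w)/(4hT)$, which proves the theorem. □
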